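\documentclass[final,5p,times,twocolumn]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\begin{frontmatter}

\title{Small Singular Witnesses for Square Non-SNS Sign Patterns:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A square sign pattern is sign-nonsingular (SNS) if no real matrix with those
signs is singular. Jiang, Gao, and Cai showed that, for an $n\times n$ pattern
that is not SNS, a singular integer realization $B$ and an integer null vector
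$z\ne0$ can be computed in deterministic polynomial time, with
$O(n^2\log n)$ and $O(n^3\log n)$ bits per entry, respectively. We give a
short proof with smaller witnesses: $|B_{ij}|\le n$ and $z\in\{-1,0,1\}^n$.
Like theirs, it uses the known polynomial-time recognition theorem as a black
box. We find $z$ first. Erasing off-diagonal entries for as long as the
pattern stays non-SNS leaves a matrix that is itself singular. The signs of
one of its null vectors extend greedily to $z$, and $B$ is then written down
by counting signs in each row. The resulting $O(\log n)$ bits per entry of $B$
are optimal up to a constant factor.
\end{abstract}

\begin{keyword}
sign-nonsingular matrix \sep sign pattern \sep singular realization \sep
self-reduction \sep polynomial-time algorithm
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A \emph{sign pattern} is a matrix $A\in\{-1,0,1\}^{n\times n}$. Its
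\emph{realizations} form the set
\[
  \Q(A)=\{X\in\R^{n\times n}:\sgn(X)=A\},
\]
where signs are taken entrywise. In particular $A\in\Q(A)$. We call $A$
\emph{sign-nonsingular} (SNS) when it has no singular realization. The notion
comes from qualitative economics and sign-solvability
\cite{BMQ,KLM,BS}. Recognizing it is equivalent to the even directed cycle
problem, and can be done in polynomial time \cite{RST,McCuaig}.

Conjecture 14.12.4 of the \emph{Handbook of Satisfiability} \cite{Handbook}
asserts that a singular realization of a square non-SNS pattern can also be
\emph{found} in polynomial time. Jiang, Gao, and Cai \cite{JGC} proved this.
They build two realizations with determinants of opposite signs, locate a
rational zero of the determinant on a path between them, and solve for a null
vector. The entries of their matrix have $O(n^2\log n)$ bits, and those of
their vector have $O(n^3\log n)$ bits.

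The problem becomes easier if the null vector is chosen before the matrix.
Once $z$ is fixed, the equation $Bz=0$ splits into $n$ independent conditions,
one for each row of $B$. A row can be satisfied as soon as its nonzero
summands, if there are any, do not all have the same sign. So only the signs
of $z$ have to be found, and we obtain them by erasing entries of $A$ and
making a greedy correction.

\begin{theorem}
\label{thm:main}
A deterministic polynomial-time algorithm, on input
$A\in\{-1,0,1\}^{n\times n}$, either correctly reports that $A$ is SNS or
returns $B\in\Z^{n\times n}$ and $z\in\{-1,0,1\}^n\setminus\{0\}$ with
\[
  \sgn(B)=A,\qquad Bz=0,\qquad \max_{i,j}|B_{ij}|\le n.
\]
\end{theorem}

This contains the main theorem of \cite{JGC}, with $O(\log n)$ bits per entry
of $B$ and $O(1)$ bits per entry of $z$. The proof consists of three short
lemmas. Its outside inputs are those of \cite{JGC}: bipartite matching, exact
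Gaussian elimination, and the recognition theorem, from which we take only
yes/no answers. We do not reprove recognition. It cannot be bypassed, since
any algorithm as in Theorem~\ref{thm:main} decides whether $A$ is SNS.

\section{Relation to previous work}
\label{sec:relation}

The closest work is \cite{JGC}, to which the polynomial-time witness theorem
is due. That proof passes through the determinant-term criterion, a parity
correspondence between terms and cycles, term domination, coordinatewise
interpolation, and size estimates for the matrix and the null vector. None of
these steps is needed here. We keep its initial matching step and the standard
idea of turning decision into search by deletion, which it applies to the arcs
of a digraph.

Two of our lemmas are algorithmic forms of classical ideas.
Lemma~\ref{lem:balance} is the signing criterion of Klee, Ladner, and Manber
\cite{KLM}, with explicit weights; see also \cite[Ch.~2]{BS} and
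\cite[Theorem~4]{McCuaig}. The greedy step in Lemma~\ref{lem:extension} is a
signed version of the familiar argument that extends a two-colouring of a
hypergraph outward from an even cycle, using distinct representatives; compare
Seymour \cite{Seymour}. Pant and Singh \cite[Theorem~1.2]{PS} use a related
scheme for Pfaffian orientations: they extend signs outward from a cycle, and
then choose weights that make a skew-symmetric matrix singular.

What we add is the observation that these ideas solve the witness problem
directly, together with Lemma~\ref{lem:pruning}. That lemma obtains their
starting vector from the recognition test without any reference to cycles.

\section{Sign vectors and recognition}
\label{sec:signs}

\subsection{Balancing vectors and seeds}

A \emph{sign vector} is a nonzero $z\in\{-1,0,1\}^n$. Given $z$, consider the
\emph{products} $A_{i1}z_1,\ldots,A_{in}z_n$ of row $i$. The row is
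\emph{mixed} if both $+1$ and $-1$ occur among them, and \emph{one-sided} if
exactly one of these two values occurs. We say that $z$ \emph{balances} $A$ if
no row is one-sided.

\begin{lemma}[Balancing]
\label{lem:balance}
\textup{(a)} If $X\in\Q(A)$ and $Xx=0$ with $x\ne0$, then $\sgn(x)$ balances
$A$.

\textup{(b)} From a sign vector $z$ that balances $A$, one can compute in
polynomial time an integer matrix $B\in\Q(A)$ with $Bz=0$ and $|B_{ij}|\le n$
for all $i,j$.
\end{lemma}

\begin{proof}
(a) The sum $\sum_jX_{ij}x_j$ vanishes, so it has a positive summand if and
only if it has a negative one.

(b) Let row $i$ have $p_i$ products equal to $+1$ and $q_i$ products equal to
$-1$. These two numbers are both zero or both in $\{1,\ldots,n\}$. Put
\[
  B_{ij}=
  \begin{cases}
    q_iA_{ij}&\text{if }A_{ij}z_j=+1,\\
    p_iA_{ij}&\text{if }A_{ij}z_j=-1,\\
    A_{ij}&\text{if }A_{ij}z_j=0.
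  \end{cases}
\]
Then $\sgn(B)=A$ and $(Bz)_i=p_iq_i-q_ip_i=0$.
\end{proof}

Say that $A$ has \emph{full diagonal} if $A_{ii}\ne0$ for every $i$. For such
patterns a weaker condition than balancing is enough. Call a sign vector $z$ a
\emph{seed} of $A$ if row $i$ is mixed whenever $z_i\ne0$.

\begin{lemma}[Extension]
\label{lem:extension}
Let $A$ have full diagonal. Every balancing vector is a seed, and every seed
can be extended to a balancing vector in polynomial time. Hence $A$ is non-SNS
if and only if it has a seed.
\end{lemma}

\begin{proof}
If $z$ balances $A$ and $z_i\ne0$, then row $i$ has the nonzero product
$A_{ii}z_i$, so it is mixed.

Now let $z$ be a seed, and suppose that some row $i$ is one-sided, with all
its nonzero products equal to $s$. Then $z_i=0$, because $z$ is a seed. Set
$z_i=-sA_{ii}$. This makes row $i$ mixed. It changes only products that were
zero, so mixed rows stay mixed and $z$ is still a seed. Each such step
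enlarges the support of $z$, so after fewer than $n$ steps no row is
one-sided. The last assertion now follows from Lemma~\ref{lem:balance}.
\end{proof}

\subsection{The recognition black box}

\begin{theorem}[Robertson, Seymour, and Thomas \cite{RST};
McCuaig \cite{McCuaig}]
\label{thm:recognition}
Whether a given square sign pattern is SNS can be decided in deterministic
polynomial time.
\end{theorem}

\begin{remark}
In \cite{JGC} this black box is stated as a test for even directed cycles. We
test only patterns with full diagonal, and for these the classical translation
\cite{BMQ,KLM} is quick to check. For each off-diagonal $A_{ij}\ne0$, draw a
path from $i$ to $j$ of length $\ell_{ij}=1$ if $A_{ij}=A_{ii}$, and of length
$\ell_{ij}=2$, through a new vertex, otherwise. Then $A_{ij}z_j=-A_{ii}z_i$ if
and only if $z_j=(-1)^{\ell_{ij}}z_i$. So alternating signs around an even
cycle, with zeros elsewhere, give a seed. Conversely, in a seed every $i$ with
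$z_i\ne0$ has a successor $j$ satisfying this equation, and following
successors closes an even cycle. The proof below does not use this remark.
\end{remark}

\section{Constructing an integer singular realization}
\label{sec:construction}

It remains to find a seed. To \emph{prune} a non-SNS pattern, go once through
its nonzero off-diagonal entries, and replace each by zero if the current
pattern stays non-SNS after the replacement.

\begin{lemma}[Pruning]
\label{lem:pruning}
Let $A$ be a non-SNS pattern with full diagonal, and let $C$ be the result of
pruning it. Then the integer matrix $C$ is singular, and $\sgn(x)$ is a seed
of $A$ for every $x\ne0$ with $Cx=0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:extension}, $C$ has a seed $y$. For each $i$ with
$y_i\ne0$, row $i$ of $C$ is mixed, so we can mark one off-diagonal position
$(i,j)$ with
\[
  C_{ii}y_i+C_{ij}y_j=0.
\]
Any pattern that agrees with $C$ on the diagonal and at the marked positions
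has $y$ as a seed, and is therefore non-SNS. The entries in those positions
were present throughout the pruning. Hence every unmarked off-diagonal entry
was erased when its turn came. It follows that $(Cy)_i$ is the displayed sum
if $y_i\ne0$, and is $C_{ii}y_i=0$ otherwise. Thus $Cy=0$.

If $Cx=0$ and $x\ne0$, then $\sgn(x)$ is a seed of $C$ by
Lemmas~\ref{lem:balance}(a) and~\ref{lem:extension}. Restoring the erased
entries keeps mixed rows mixed, so $\sgn(x)$ is also a seed of $A$.
\end{proof}

\subsection{A worked example}

Pruning the following pattern $A$, which has determinant $-4$, in row-major
order gives $C$:
\[
  A=\begin{pmatrix}1&-1&-1\\-1&1&-1\\-1&-1&1\end{pmatrix},\qquad
  C=\begin{pmatrix}1&0&0\\0&1&-1\\0&-1&1\end{pmatrix}.
\]
The null vector $(0,1,1)^{\mathsf T}$ of $C$ is a seed of $A$. It leaves the
first row of $A$ one-sided, and one extension step gives
$z=(1,1,1)^{\mathsf T}$. Every row now has $p_i=1$ and $q_i=2$, so
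\[
  B=\begin{pmatrix}2&-1&-1\\-1&2&-1\\-1&-1&2\end{pmatrix},\qquad Bz=0.
\]

\section{Proof of the main theorem}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:balance}(b), it suffices to report correctly that $A$ is SNS
or to find a balancing vector.

If the matrix $A$ is itself singular, compute a null vector $x\ne0$. Then
$\sgn(x)$ balances $A$ by Lemma~\ref{lem:balance}(a).

Otherwise $\det A\ne0$, so some permutation of the columns gives $A$ a full
diagonal. Find one by bipartite matching and apply it. This preserves the SNS
property and merely permutes the coordinates of balancing vectors. Test $A$
with Theorem~\ref{thm:recognition}, and stop if it is SNS. If it is not, prune
it to $C$ and compute a null vector $x\ne0$ of $C$. By
Lemma~\ref{lem:pruning}, such an $x$ exists and $\sgn(x)$ is a seed of $A$.
Lemma~\ref{lem:extension} extends this seed to a balancing vector.

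The algorithm uses at most $n^2$ recognition tests, one matching computation
\cite{HK}, and two Gaussian eliminations on matrices with entries in
$\{-1,0,1\}$ \cite{Edmonds}. Each of these takes deterministic polynomial time
in the bit model.
\end{proof}

\section{Consequences}
\label{sec:consequences}

Forgetting $z$, we recover the Handbook conjecture, first proved in
\cite{JGC}, with a linear bound on the entries.

\begin{corollary}
Given an $n\times n$ pattern that is not SNS, one can compute in deterministic
polynomial time a singular integer realization whose entries have absolute
value at most $n$.
\end{corollary}

The applications to autarkies at deficiency zero listed in \cite{JGC} use only
the conjecture, so they follow as before. We also note that logarithmically
many bits per entry are sometimes necessary.

\begin{proposition}
For every $n\ge2$ there is an $n\times n$ non-SNS pattern each of whose
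singular integer realizations has an entry of absolute value at least
$\sqrt{n-1}$.
\end{proposition}

\begin{proof}
Let $A$ have $+1$ on the diagonal, $-1$ in the other positions of the first
row and the first column, and $0$ elsewhere. The all-ones vector balances $A$,
so $A$ is not SNS. Let $B\in\Q(A)$ be an integer matrix with $Bx=0$ and
$x\ne0$, and put $H=\max_{i,j}|B_{ij}|$. For $i\ge2$, row $i$ gives
$x_i=|B_{i1}|x_1/B_{ii}$. So $x_1\ne0$, and after scaling to $x_1=1$ we have
$x_i\ge1/H$. The first row then gives
\[
  H\ge B_{11}=\sum_{j\ge2}|B_{1j}|x_j\ge\frac{n-1}{H}.\qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For square patterns, a witness of singularity follows from recognition by
erasing entries, extending a sign vector, and counting. Squareness is used in
the extension step, where a one-sided row is corrected through the column
matched to it. With more rows than columns, some rows have no such column, and
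our argument says nothing about that case.

\end{document}
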